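# A NOTE ON CONVEX LOSSES FOR REGRESSION WITH REPLICATED OUTPUTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. With one real output per input, the squared loss is the only convex loss whose target is the regression function under every distribution. We ask what changes when each input comes with $m$ conditionally independent outputs. Given a convex loss, we seek the least $m$ for which it is the restriction, to coinciding outputs, of a convex loss on $m$ outputs whose target is the regression function. For unrestricted outputs in $\mathbb R^d$ this number is one, two, three or infinite, and for real outputs we give an exact criterion for each case. For $|f-y|^p$ it is one if $p=2$, two if $p=3$, three if $p>3$, and infinite for all other $p\ge1$. For real outputs and each $m$, we also find the only symmetric convex loss with this target, up to scale, that vanishes between the smallest and the largest output.

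The choice of a loss function settles two things at once: how errors are measured, and which function is estimated. In regression the intended target is usually the conditional mean $f_\rho(x)=\int y\,d\rho(y|x)$. The losses with this target are the Bregman losses [9, 2], and Caponnetto [3] proved that convexity on the whole real line leaves only $A(f-y)^2+B(y)$. Any other convex loss aims at the wrong function for some distribution of the noise.

This conclusion concerns one output per input. Suppose instead that each $x$ comes with *replicates* $y_1,\dots,y_m$, drawn independently from $\rho(\cdot|x)$. A loss may then use them jointly, and the expected loss of an estimator is

$$I^V(f)=\int_X\Big(\int V(f(x);y_1,\dots,y_m)\prod_{i=1}^m d\rho(y_i|x)\Big)d\rho_X(x).\tag{1}$$

Two examples show that new convex losses appear. For $m=2$ put $a=f-y_1$, $b=f-y_2$, $S=|a|+|b|$, $D=|y_1-y_2|$, and

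$$V(f;y_1,y_2)=\tfrac18(S-D)^2(S+2D).\tag{2}$$

The formula makes sense for outputs in $\mathbb R^d$. It is convex in $f$, because $S$ is convex and the polynomial is convex and increasing for $S\ge D$. Its gradient is

$$\nabla V=\tfrac34\Big(|a|I+\frac{aa^T}{|a|}\Big)b+\tfrac34\Big(|b|I+\frac{bb^T}{|b|}\Big)a,$$

which by independence has mean zero at $f=f_\rho(x)$. So the target of (2) is the regression function, although (2) equals $|f-y|^3$ when $y_1=y_2=y$.

Next consider Huber's loss $\ell$, with $\ell'(r)=rh(r)$ and $h(r)=\min(1,1/|r|)$. For $m=3$, let $V'$ be the average over permutations of the outputs of

$$\big(h(f-y_1)+|y_1-y_2|\big)(f-y_3).\tag{3}$$

The derivative of (3) is $\ell''(f-y_1)+(y_1-y_3)h'(f-y_1)+|y_1-y_2|$. Its average is non-negative since $|h'|\le1$, so $V$ is convex. Again the target is $f_\rho$, and on coinciding outputs we recover Huber's loss.

We want to know which convex losses can be redirected to the regression function in this way, and how many replicates this takes.

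Losses on several observations were introduced in [4] and applied to regression in [5], in order to reach statistics, such as the variance, that no loss on one observation can target directly. Here the target stays fixed and the shape of the loss varies. To our knowledge this question has not been considered. We borrow three ideas. Multiplying residuals from independent samples is the double sampling device of [1]. The algebra behind Lemma 1(ii) is that of Hoeffding's description [6] of unbiased estimators of zero under moment constraints. Exploiting convexity by sending an output to $\pm\infty$ comes from [3].

We now fix the definitions. An *$m$-loss* is a function $V:\mathbb R^d\times(\mathbb R^d)^m\to\mathbb R$ that is convex in $f$ and symmetric in the outputs. Symmetrizing a loss does not change (1). For finitely supported signed measures we write

$$V(f;\nu_1,\dots,\nu_m)=\int V(f;y_1,\dots,y_m)\prod_i d\nu_i(y_i),\qquad V_\sigma(f)=V(f;\sigma,\dots,\sigma).$$

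We call $V$ *consistent* if

$$\int y\,d\sigma(y)\in\operatorname{argmin}V_\sigma\tag{4}$$

for every finitely supported probability measure $\sigma$. The *diagonal* of $V$ is $V(f;y,\dots,y)$, the loss paid on noiseless data. For a loss $L(f,y)$ convex in $f$, let $N(L)$ be the least $m$ such that $L$ is the diagonal of a consistent $m$-loss, with $N(L)=\infty$ if there is none.

When discussing (1) we take $V$ measurable. We consider those $\rho$ for which $\rho(\cdot|x)$ has a mean, the inner integral converges absolutely at every value of the prediction, and $I^V(f_\rho)$ is finite. By Lemma 1(iii) below, applied at each $x$, condition (4) is then equivalent to $f_\rho$ minimizing $I^V$ for all such $\rho$.

Theorem 1 describes all consistent losses, Theorem 2 shows that a fourth replicate never produces a new diagonal, and Theorem 3 treats two replicates. Together with [3], which is case (i), they give the following answer for the usual losses.

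**Corollary 1.** *Let $L(f,y)=\ell(f-y)$, where $\ell:\mathbb R\to\mathbb R$ is even and convex, and $\ell(0)=0$.*

*(i) $N(L)=1$ if and only if $\ell(r)=Ar^2$.*

*(ii) $N(L)\le2$ if and only if $\ell'(r)=rh(r)$, where for some $c\ge0$ the function $h$ is $c$-Lipschitz and $h(r)\ge c|r|$.*

*(iii) $N(L)\le3$ if and only if $\ell'(r)=rh(r)$ with $h$ locally Lipschitz on $\mathbb R$. In this case there is a continuous consistent $3$-loss with diagonal $L$ such that*

$$I^V(f)-I^V(f_\rho)\ \ge\ \int_X\ell\big(f(x)-f_\rho(x)\big)\,d\rho_X(x),\tag{5}$$

*with equality for noiseless data.*

*(iv) In all other cases $N(L)=\infty$.*

Some values are listed below.

| $\ell(r)$ | $N$ |
|---|---|
| $r^2$ | $1$ |
| $\lvert r\rvert^3$ | $2$ |
| $\lvert r\rvert^p$ with $p>3$; Huber's loss; $\log\cosh r$; $(\lvert r\rvert-1)_+^2$ | $3$ |
| $\lvert r\rvert^p$ with $1\le p<2$ or $2<p<3$; $(\lvert r\rvert-1)_+$ | $\infty$ |

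Two further results follow these. Theorem 4 extends the uniqueness of the squared loss to every $m$. Theorem 5 shows that the bound of three fails when outputs and predictions are confined to an interval.

We turn to the proofs. Derivatives are taken in $f$, and $C^{k,1}$ denotes the functions whose derivatives of order $k$ are *locally* Lipschitz. For $v\in\mathbb R^d$ let $\pi_v=\sum_kv_k(\delta_{e_k}-\delta_0)$, where $e_k$ is the standard basis. This signed measure has mass $0$ and first moment $v$, and it is linear in $v$.

**Lemma 1.** *Let $V$ be a consistent $m$-loss.*

*(i) Each function $V(\cdot\,;y_1,\dots,y_m)$ is $C^{1,1}$.*

*(ii) $\nabla V(f;\nu_1,\dots,\nu_m)=0$ whenever the $\nu_i$ are finitely supported signed measures with $\int(y-f)\,d\nu_i(y)=0$.*

*(iii) If $V$ is measurable, (4) holds for every probability measure $\sigma$ that has a mean and makes $V(f;\cdot)$ integrable for all $f$.*

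*Proof.* (i) Fix $f_0$. Take a finite set $Y$ containing $0,e_1,\dots,e_d,y_1,\dots,y_m$. After adding one point, we may assume that $f_0$ is the mean of a probability measure $\sigma$ with support exactly $Y$. For $f$ near $f_0$, the measure $\sigma_f=\sigma+\pi_{f-f_0}$ is a probability measure with mean $f$, and its weights are at least some $c>0$.

Put $F=V_{\sigma_f}-V_{\sigma_{f+v}}$ for small $v$. This is a combination of finitely many locally Lipschitz functions, with coefficients $O(|v|)$. Since $f+v$ minimizes $V_{\sigma_{f+v}}$,

$$V_{\sigma_f}(f+v)-V_{\sigma_f}(f)\le F(f+v)-F(f)\le C|v|^2 .$$

Add the same inequality for $-v$. Every summand of $V_{\sigma_f}$ is convex and has weight at least $c^m$. Writing $y=(y_1,\dots,y_m)$, we get

$$0\le V(f+v;y)+V(f-v;y)-2V(f;y)\le2Cc^{-m}|v|^2 .$$

The mollifications of $V(\cdot\,;y)$ therefore have uniformly bounded Hessians near $f_0$, which proves (i).

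(ii) Choose a finite $Y$ that contains the supports of the $\nu_i$ and is the support of a probability measure with mean $f$. Let $E$ be the space of signed measures $\nu$ on $Y$ with $\int(y-f)\,d\nu=0$. By (4), the homogeneous polynomial $\nu\mapsto\nabla V(f;\nu,\dots,\nu)$ vanishes on the strictly positive elements of $E$. These form a non-empty open subset of $E$. So the polynomial vanishes on $E$, and so does its polarization.

(iii) Let $\mu$ be the mean of $\sigma$ and $\psi=\nabla V(\mu;\cdot)$. By convexity, the components of $\psi$ are bounded by the differences $|V(\mu\pm e_k;\cdot)-V(\mu;\cdot)|$. Hence $\psi$ is integrable, and it suffices to show that its mean is zero.

Let $n$ be the dimension of the span of $\operatorname{supp}\sigma-\mu$. Draw points $z_{ik}$, for $i\le m$ and $k\le n$, independently from $\sigma$. With positive probability, $(z_{ik}-\mu)_k$ is a basis of that span for every $i$. By Fubini's theorem, almost surely each function obtained from $\psi$ by freezing some variables $y_i$ at points $z_{ik_i}$ is integrable in the others. Fix points with both properties.

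For $y\in\operatorname{supp}\sigma$ write $y-\mu=\sum_kc_{ik}(y)(z_{ik}-\mu)$. Each $c_{ik}$ is linear in $y-\mu$, so it has mean zero. Apply (ii) to $\nu_i=\delta_{y_i}-\sum_kc_{ik}(y_i)\delta_{z_{ik}}$ and expand. This expresses $\psi$ as a sum of terms, each the product of some $c_{ik}(y_i)$ and an integrable function of the other variables. Every such term has mean zero. □

We write $y_{-i}$ and $y_{-ij}$ for the list of outputs with the indicated entries removed. For $m=1$ the next statement is Savage's representation [9].

**Theorem 1.** *An $m$-loss is consistent if and only if it has the form*

$$V(f;y)=B(y)+\sum_i\Big[\phi(f;y_{-i})+\nabla\phi(f;y_{-i})\cdot(y_i-f)\Big]+\sum_{i<j}(y_i-f)^TG_{ij}(f;y_{-ij})(y_j-f),\tag{6}$$

*where $\phi$ is $C^{2,1}$ in $f$ and the matrices $G_{ij}$ are $C^{1,1}$ in $f$.*

*Proof.* The gradient of (6) is a sum of terms, each linear in some $y_i-f$ with a coefficient that does not involve $y_i$. Thus $\nabla V_\sigma$ vanishes at the mean of $\sigma$, and (4) follows by convexity.

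Conversely let $V$ be consistent. Put $\tau_i=\delta_{y_i}+\pi_{f-y_i}$, so that $\int(y-f)\,d\tau_i=0$. Expand $V(f;\delta_{y_1},\dots,\delta_{y_m})$ using $\delta_{y_i}=\tau_i+\pi_{y_i-f}$. By Lemma 1(i), the terms with at least two factors $\pi_{y_i-f}$ can be collected into the last sum of (6).

The terms with exactly one such factor are $\alpha(f;y_{-i})\cdot(y_i-f)$, where

$$\alpha(f;y_{-i})\cdot v=V\big(f;\pi_v,(\tau_j)_{j\ne i}\big).$$

The vector field $\alpha$ is $C^{1,1}$ and symmetric in its $m-1$ outputs.

The remaining term is $\Phi(f;y)=V(f;\tau_1,\dots,\tau_m)$. When we differentiate it, the first argument contributes nothing by Lemma 1(ii). Only the dependence of the $\tau_i$ on $f$ is left, and

$$\nabla\Phi(f;y)=\sum_i\alpha(f;y_{-i}).\tag{7}$$

Let $J$ be the antisymmetric part of the Jacobian of $\alpha$. By (7), $\sum_iJ(f;y_{-i})=0$ for all $y$. Fix $z$ and take $y=(y_1,\dots,y_k,z,\dots,z)$. Induction on $k=0,\dots,m-1$ gives $(m-k)J(f;y_1,\dots,y_k,z,\dots,z)=0$, so $J=0$.

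Hence $\alpha=\nabla\phi$ with $\phi\in C^{2,1}$. By (7), $\Phi-\sum_i\phi(f;y_{-i})$ does not depend on $f$, and we call it $B(y)$. □

**Theorem 2.** *Let $L:\mathbb R^d\times\mathbb R^d\to\mathbb R$ be convex in its first argument. The following are equivalent.*

*(a) $N(L)<\infty$.*

*(b) For each $y$ there are a function $\phi_y\in C^{2,1}$ and a symmetric matrix function $G_y\in C^{1,1}$ with*

$$L(f,y)=\phi_y(f)+\nabla\phi_y(f)\cdot(y-f)+(y-f)^TG_y(f)(y-f).\tag{8}$$

*(c) $N(L)\le3$.*

*For $d=1$ these hold if and only if $L(\cdot,y)$ is differentiable and*

$$L'(f,y)=(f-y)h_y(f)\quad\text{with each }h_y\text{ locally Lipschitz}.\tag{9}$$

*For every $d$ they hold if each $L(\cdot,y)$ is $C^{2,1}$ and is minimized at $y$.*

*If they hold and $L(f,y)=\ell(f-y)$ with $\ell(0)=0$, the $3$-loss can be chosen continuous and satisfying (5).*

*Proof.* Restricting (6) to the diagonal shows that (a) implies (b), and (c) trivially implies (a). Assume (b). We first extend $L$ without regard to convexity, and then restore convexity by terms that vanish on the diagonal.

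The objects $\phi,G,\Lambda,g,W,M$ below are chosen in terms of $y_1$ only, and we omit this from the notation. Define

$$U=\phi(f)+\nabla\phi(f)\cdot(y_2-f)+(y_2-f)^TG(f)(y_3-f).$$

For $j=2,3$ put $u_j=y_j-y_1$ and $w_j=|u_j|+|u_j|^2$. Then

$$U-L(f,y_1)=\nabla\phi(f)\cdot u_2+(u_2+u_3)^TG(f)(y_1-f)+u_2^TG(f)u_3 .$$

Since $\nabla\phi$ and $G$ are $C^{1,1}$, there is a non-decreasing $\Lambda:[0,\infty)\to[0,\infty)$ such that, for almost every $f$,

$$\nabla^2\big(U-L(\cdot,y_1)\big)\succeq-(w_2+w_3)\,\Lambda(|f-y_1|)\,I.\tag{10}$$

Choose an everywhere convergent series $g(r)=\sum_{n\ge1}c_n|r|^{2n}$ with $c_n\ge0$ and $\sum_n2nc_nt^{2n-2}\ge\Lambda(t)$. For example, the latter sum can be $\Lambda(2)+\sum_{j\ge1}(t/j)^{2n_j}$, with integers $n_j\ge j$ so large that $(1+1/j)^{2n_j}\ge\Lambda(j+2)$. Then $\nabla^2g(r)\succeq\Lambda(|r|)I$.

With $r=f-y_1$, set $W(f;z)=\nabla g(r)\cdot(f-z)-g(r)$. Differentiation gives

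$$\nabla W=\nabla^2g(r)(f-z),\qquad\nabla^2W=\nabla^2g(r)+D^3g(r)[f-z].$$

We claim that the last matrix is positive semidefinite when $|r|>3|z-y_1|$. Let $b=f-z$, so that $|b-r|\le|r|/3$, and let $\xi$ be a unit vector. The term $n=1$ of $g$ has zero third derivative. For $n\ge2$,

$$D^3|r|^{2n}[b,\xi,\xi]=2n(2n-2)|r|^{2n-4}\Big(r\cdot b+2(r\cdot\xi)(b\cdot\xi)+(2n-4)\frac{(r\cdot b)(r\cdot\xi)^2}{|r|^2}\Big).$$

This is non-negative because $r\cdot b\ge\frac23|r|^2$ and $2(r\cdot\xi)(b\cdot\xi)\ge-\frac23|r|^2$, which proves the claim.

In the remaining region $|f-z|\le4|z-y_1|$. So, with the non-decreasing function $M(t)=4t\max_{|r|\le3t}\|D^3g(r)\|$, we have for all $f$ and $z$

$$\nabla^2W(f;z)\succeq\big(\Lambda(|f-y_1|)-M(|z-y_1|)\big)I.\tag{11}$$

Write $M_j=M(|u_j|)$ and define

$$\widetilde V=U+w_2\Big(W(f;y_3)+\tfrac12M_2|f-y_3|^2\Big)+w_3\Big(W(f;y_2)+\tfrac12M_3|f-y_2|^2\Big).$$

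By (10) and (11), almost everywhere

$$\nabla^2\big(\widetilde V-L(\cdot,y_1)\big)\succeq(w_2-w_3)(M_2-M_3)\,I\succeq0,\tag{12}$$

since $w_j$ and $M_j$ are both non-decreasing functions of $|u_j|$. Thus the $C^{1,1}$ function $\widetilde V-L(\cdot,y_1)$ is convex, and so is $\widetilde V$.

The diagonal of $\widetilde V$ is $L$. Each term of $\nabla\widetilde V$ is linear in $f-y_2$ or in $f-y_3$, with a coefficient that does not involve that output. The symmetrization of $\widetilde V$ is therefore a consistent $3$-loss, and (c) is proved.

For $d=1$, differentiating (8) gives (9) with $h_y=-\phi_y''+2G_y+(f-y)G_y'$. Conversely (9) gives (8) with $G_y=0$, $\phi_y''=-h_y$ and $\phi_y(y)=L(y,y)$.

If $L(\cdot,y)$ is $C^{2,1}$ and minimized at $y$, take $G_y=0$ and

$$\phi_y(y+r)=L(y,y)-\int_0^1\frac{L(y+tr,y)-L(y,y)}{t^2}\,dt .$$

Its Hessian $-\int_0^1\nabla^2L(y+tr,y)\,dt$ is locally Lipschitz. Identity (8) follows by integrating the $t$-derivative of $(L(y+tr,y)-L(y,y))/t$ over $(0,1)$.

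It remains to obtain (5) when $L(f,y)=\ell(f-y)$. We take $\phi_y,G_y$ to be translates of $\phi_0,G_0$, and $\Lambda,g,M$ independent of $y_1$. Then $\widetilde V$ is continuous. By (8), $\nabla\ell(r)=H(r)r$ for a locally Lipschitz matrix function $H$. Let $\lambda(t)$ be its Lipschitz constant on the ball of radius $t+1$, and put

$$\Delta(r,\varepsilon)=\ell(r+\varepsilon)-\ell(\varepsilon)-\nabla\ell(\varepsilon)\cdot r\ \ge0 .$$

The gradient in $r$ of $\Delta(r,\varepsilon)-\ell(r)$ is

$$\big(H(r+\varepsilon)-H(r)\big)r+\big(H(r+\varepsilon)-H(\varepsilon)\big)\varepsilon .$$

Integrating from $r=0$ gives $|\Delta(r,\varepsilon)-\ell(r)|\le\lambda(|\varepsilon|)|\varepsilon||r|^2$ for $|r|\le1$.

Choose a non-decreasing $\kappa\ge\lambda$ with $\ell(\varepsilon)+|\nabla\ell(\varepsilon)|\le|\varepsilon|\kappa(|\varepsilon|)$, and let $k(t)=\int_0^{2t}\kappa$. This function is convex and non-decreasing, with $k(0)=0$ and $k(t)\ge t\kappa(t)$. Consequently

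$$\Delta(r,\varepsilon)+k(|\varepsilon|)|r|^2\ \ge\ \begin{cases}\ell(r),&|r|\le1,\\ \ell(r+\varepsilon),&|r|>1.\end{cases}\tag{13}$$

Let $V$ be the symmetrization of $\widetilde V+k(|y_1-y_2|)|f-y_3|^2$. It is still consistent, with diagonal $L$. Take $\sigma$ as in Lemma 1(iii), with mean $\mu$, and put $r=f-\mu$ and $\varepsilon=\mu-y_1$. Then

$$\begin{aligned}V_\sigma(f)-V_\sigma(\mu)&=\mathbb E\big[V(f;y)-V(\mu;y)-\nabla V(\mu;y)\cdot r\big]\\&\ge\mathbb E\big[\Delta(r,\varepsilon)+k(|y_1-y_2|)|r|^2\big]\\&\ge\mathbb E\big[\Delta(r,\varepsilon)+k(|\varepsilon|)|r|^2\big]\ \ge\ \ell(r).\end{aligned}$$

The first inequality uses (12), the second is Jensen's inequality in $y_2$, and the third uses (13) and Jensen's inequality in $y_1$. Integration over $x$ gives (5). □

The extension preserves convexity but cannot preserve a global Lipschitz bound, such as that of Huber's loss. Indeed, suppose $V$ is consistent and $|\nabla V|$ is bounded uniformly in all its arguments. Apply (4) to $(1-t)\delta_y+t\delta_z$, with $z$ chosen so that the mean is $f$, and let $t\to0$. This gives $\nabla V(f;y,\dots,y)=0$ for all $f$ and $y$.

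With two real outputs there is no freedom left to restore convexity, because the diagonal determines $V'$.

**Theorem 3.** *Let $d=1$ and let the convex loss $L$ satisfy (9). Then $N(L)\le2$ if and only if*

$$\Psi(f)=(f-y_2)h_{y_1}(f)+(f-y_1)h_{y_2}(f)\tag{14}$$

*is non-decreasing for all $y_1,y_2$. In particular:*

*(a) If $L'(f,y)=o(y^2)$ as $|y|\to\infty$ for each $f$, then $N(L)\le2$ if and only if $L(f,y)=A(y)(f-y)^2+B(y)$.*

*(b) If $h_y(f)=h(f-y)$ with $h$ even, then $N(L)\le2$ if and only if, for some $c\ge0$, the function $h$ is $c$-Lipschitz and $h(r)\ge c|r|$.*

*Proof.* Let $V$ be a consistent $2$-loss with diagonal $L$, and put $a=f-y_1$, $b=f-y_2$. Lemma 1(ii), with $\nu_1=\nu_2=b\delta_{y_1}-a\delta_{y_2}$, gives

$$ab^2h_{y_1}(f)-2ab\,V'(f;y_1,y_2)+a^2b\,h_{y_2}(f)=0 .$$

Thus $2V'=\Psi$ when $ab\ne0$, and everywhere by continuity. So $\Psi$ is non-decreasing. Conversely, if every $\Psi$ is non-decreasing, then

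$$V(f;y_1,y_2)=\frac{L(y_1,y_1)+L(y_2,y_2)}2+\frac12\int_{(y_1+y_2)/2}^f\Psi$$

is a $2$-loss with diagonal $L$. It is consistent by the form of (14).

(a) As $y_2\to\pm\infty$, the function $\Psi/|y_2|$ tends pointwise to $\mp h_{y_1}$. Both limits must be non-decreasing, so $h_{y_1}$ is constant. Conversely, for $L$ of the stated form, convexity gives $A\ge0$, and $\Psi$ is affine with non-negative slope.

(b) Convexity of $L$ gives $h\ge0$. Suppose every $\Psi$ is non-decreasing. Since $h$ is even, $\Psi$ vanishes at $(y_1+y_2)/2$. Given $0<s<t$, take $a=t$ and $b=-s$. Then $f$ lies to the right of this midpoint, so $th(s)-sh(t)\ge0$.

Hence $h(r)/r$ decreases to a limit $c\ge0$ as $r\to\infty$, and $h(r)\ge c|r|$. As $y_2\to\pm\infty$, the function $\Psi/|y_2|$ tends to $ca\mp h(a)$. Both limits are non-decreasing in $a$, which says that $h$ is $c$-Lipschitz.

Conversely, these two properties give, almost everywhere,

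$$\Psi'=h(a)+h(b)+bh'(a)+ah'(b)\ge c|a|+c|b|-c|b|-c|a|=0 .\qquad\square$$

This completes the proof of Corollary 1. In case (b) the loss is either quadratic or asymptotic to $c|f-y|^3/3$ with $c>0$. No other growth is possible.

For $d\ge2$ we have no general criterion separating $N=2$ from $N=3$. For powers of the Euclidean norm, however, the values in the table hold in every dimension. The lower bounds follow by restriction to a line. The upper bounds come from the squared loss, from (2), and from the $C^{2,1}$ criterion of Theorem 2.

The loss (2) vanishes between the two replicates. In this it resembles Vapnik's $\varepsilon$-insensitive loss [10], whose flat region is the source of sparsity in support vector regression. By [3], a consistent $1$-loss with a flat region is constant in $f$. With replicates, prescribing the flat region determines the loss. Write $y_{\min}$ and $y_{\max}$ for the extreme outputs, and set

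$$V^{(m)}(f;y)=(m+1)\left(\int_{-\infty}^f\prod_i(t-y_i)_+\,dt+\int_f^{\infty}\prod_i(y_i-t)_+\,dt\right).\tag{15}$$

This function vanishes exactly on $[y_{\min},y_{\max}]$, and its diagonal is $|f-y|^{m+1}$. It is the squared loss for $m=1$, and it is (2) for $m=2$.

**Theorem 4.** *Let $d=1$ and $m\ge1$. An $m$-loss that is constant in $f$ on $[y_{\min},y_{\max}]$ for every $y$ is consistent if and only if it equals $AV^{(m)}+B(y)$ for a constant $A\ge0$ and a function $B$.*

*Proof.* The derivative of $V^{(m)}$ is non-decreasing. Its expectation under independent outputs is

$$(m+1)\Big[\big(\mathbb E(f-y_1)_+\big)^m-\big(\mathbb E(y_1-f)_+\big)^m\Big],$$

which vanishes at the mean. So $V^{(m)}$ is a consistent $m$-loss.

Conversely let $V$ be consistent. Fix $f$ and points $s_i<f<t_i$ for $i\le m$. Apply Lemma 1(ii) to

$$\nu_i=\frac{\delta_{s_i}}{f-s_i}+\frac{\delta_{t_i}}{t_i-f}.$$

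Every term with outputs on both sides of $f$ vanishes by hypothesis. What remains is

$$\frac{V'(f;s_1,\dots,s_m)}{\prod_i(f-s_i)}=-\frac{V'(f;t_1,\dots,t_m)}{\prod_i(t_i-f)} .$$

Both sides therefore equal a number $C(f)$ that depends on neither list.

Let $f_1<f_2$. For $s<f_1$, convexity gives $C(f_1)(f_1-s)^m\le C(f_2)(f_2-s)^m$. Letting $s\to-\infty$ yields $C(f_1)\le C(f_2)$. Outputs tending to $+\infty$ give the reverse inequality. So $C$ is constant, and it is non-negative by convexity. Thus $V'$ is a non-negative multiple of the derivative of (15). □

For $m=1$ the flatness hypothesis is empty, and we recover the uniqueness of the squared loss. For general $m$, the derivative of $V^{(m)}$ at $f_\rho(x)$ is non-zero only when all replicates fall strictly on one side of it. For symmetric noise without atoms this has probability $2^{1-m}$.

Finally, [3] notes that the logistic loss escapes the uniqueness theorem because its outputs are bounded. Boundedness also removes the limit of three replicates. Let outputs lie in $[0,1]$ and predictions in $(0,1)$, require (4) for measures with mean in $(0,1)$, and define $N$ accordingly. The derivative of the logistic loss is

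$$q(f,y)=\frac{f-y}{f(1-f)}.$$

With one output this is the most singular derivative that convexity allows [8, 7]. Each further replicate allows one more power of it.

**Theorem 5.** *In this bounded setting, let $L_n(f,y)=\int_{1/2}^f|q(t,y)|^{n-1}q(t,y)\,dt$. Then $N(L_n)=n$ for every integer $n\ge1$.*

*Proof.* Since $q$ is non-decreasing in $f$, so is

$$\prod_{i=1}^nq(f,y_i)_+-\prod_{i=1}^n\big(-q(f,y_i)\big)_+ .$$

As in Theorem 4, its expectation vanishes at the mean. Its primitive from $1/2$ is therefore a consistent $n$-loss with diagonal $L_n$.

Now let $V$ be any consistent $m$-loss with this diagonal. Let $\psi_k$ be its right derivative when $k$ outputs equal $1$ and the others equal $0$. Condition (4) for $(1-f)\delta_0+f\delta_1$ gives

$$\sum_{k=0}^m\binom mkf^k(1-f)^{m-k}\psi_k(f)\ge0 .$$

By convexity, all the $\psi_k$ are bounded above on $(0,1/2]$ by some $C\ge0$. Hence $f^m\psi_m(f)\ge-C$ there. Since $\psi_m(f)=-f^{-n}$, letting $f\to0$ shows that $m\ge n$. □
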